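# Optimal A Posteriori Bounds for Small-Sample Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that $k\ge2$ Gaussian products with a matrix $B$ yield a rigorous and computable error bar for the estimate of $\|B\|_F$. It requires no information about $B$ and shrinks automatically as the stable rank grows. It comes from a Student-type inequality that holds for the trace of every symmetric matrix and has the best possible exponent. We also determine, up to absolute constants, the shortest confidence interval that any adaptive algorithm can obtain from $k$ products with $B$, as a function of the singular values, $k$, and the confidence level. A single nonadaptive rule attains this length for all matrices at once.

**Key words.** small-sample estimation, norm estimation, trace estimation, a posteriori error bounds, instance optimality

## 1. Introduction

Suppose that $B\in\mathbb R^{m\times n}$ is available only through products $v\mapsto Bv$, and that few products can be afforded. This is the usual situation in condition estimation. Gudmundsson, Kenney, and Laub [8] proposed estimating $\|B\|_F$ from $k$ random products. Gratton and Titley-Peloquin [7] proved that the Gaussian version $\psi_k(B)$ of this estimate is reliable for matrices of any rank, and very accurate when the stable rank $\rho=\|B\|_F^2/\|B\|_2^2$ is large.

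A user who does not know $\|B\|_F$ does not know $\rho$ either, and must therefore quote the worst-case bound. An estimate that is correct to one percent may then be guaranteed only to within an order of magnitude. We ask how much of the true accuracy can be certified by the samples themselves.

Let $Z\in\mathbb R^{n\times k}$ contain the Gaussian vectors. Then $\psi_k^2(B)$ is the mean of the $k$ eigenvalues of the Gram matrix $(BZ)^T(BZ)$. Let $s$ be the standard error of this mean, computed as if the eigenvalues were independent observations. Our first result is that for every $B$, every even $k$, and every $t>0$,

$$\operatorname{Prob}\Big\{\big|\psi_k^2(B)-\|B\|_F^2\big|\le t\,s\Big\}\ \ge\ 1-2\left(\frac{e^{t/(1+t)}}{1+t}\right)^{k/2}. \tag{1.1}$$

For odd $k\ge3$ the factor 2 becomes 6. One always has $s\le\psi_k^2(B)$, and $\mathbb E\,s\le\|B\|_F^2\sqrt{2/\rho}$.

Our second result identifies the limit of such certification. The shortest interval for $\|B\|_F^2$ that can be guaranteed with failure probability $\delta$ has length of order

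$$\omega_{k,\delta}(B)=\|B^TB\|_F\sqrt{\frac{2\ln(1/\delta)}{k}}+\left(\|B\|_2^2+\frac{\|B^TB\|_F}{\sqrt k}\right)\big(\delta^{-2/k}-1\big). \tag{1.2}$$

Theorem 3.7 attains this length. Theorem 4.2 shows that, on a randomized copy of $B$, no algorithm that is reliable for all inputs does better. This holds even if the algorithm chooses its vectors adaptively and is designed for the singular values of $B$.

## 2. The estimators and their standard errors

For a symmetric $k\times k$ matrix $M$, $k\ge2$, put

$$\overline M=\frac{\operatorname{tr}M}{k},\qquad s(M)=\frac{\|M-\overline MI\|_F}{\sqrt{k(k-1)}},\qquad d(M)=\frac{\lambda_{\max}(M)-\lambda_{\min}(M)}{k}.$$

Both $s$ and $d$ are seminorms that vanish at $I$, and $s\le\sqrt k\,d$. If $M$ is positive semidefinite, then $\operatorname{tr}M^2\le(\operatorname{tr}M)^2$ gives $s(M)\le\overline M$, with equality in rank one.

**Definition 2.1.** *Let $A\in\mathbb R^{n\times n}$ be symmetric and let $Z\in\mathbb R^{n\times k}$ have independent standard normal entries. For $k\le n$, let $Q$ be an orthonormal basis of the range of $Z$. Set*

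$$W=Z^TAZ,\qquad H=nQ^TAQ,\qquad \mu=\operatorname{tr}A,\qquad \nu=\|A\|_F .$$

*For $A=B^TB$, the Gaussian and GKL estimators of $\|B\|_F$ are given by $\psi_k^2(B)=\overline W$ and $\eta_k^2(B)=\overline H$.*

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A$. Then

$$W=\sum_i\lambda_ig_ig_i^T,\qquad \overline W=\sum_i\lambda_iX_i,\qquad X_i=|g_i|^2/k, \tag{2.1}$$

where the $g_i$ are independent standard normal vectors in $\mathbb R^k$ and $|\cdot|$ is the Euclidean norm. The traceless parts of the summands of $W$ are independent and centered, and $s(g_ig_i^T)=X_i$. Hence

$$\mathbb E\,s(W)^2=(1+2/k)\,\nu^2. \tag{2.2}$$

For $A=B^TB$ we have $\mu=\|B\|_F^2$ and $\nu^2\le\lambda_1\mu=\mu^2/\rho$.

The statistic $s(W)^2$ is not new. Up to the factor in (2.2), it is the estimator of the squared Frobenius norm of a covariance matrix used by Bai and Saranadasa [1]. What we need is its joint behavior with $\overline W$ for fixed $k$, uniformly in $A$.

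The tail bounds of [7], Cortinovis and Kressner [4], and Hallman [10] involve norms of the unknown matrix. The standard bound that is free of such quantities is

$$\operatorname{Prob}\{\|B\|_F>\tau\psi_k(B)\}\le\operatorname{Prob}\{\chi^2_k<k/\tau^2\},\qquad\tau>1; \tag{2.3}$$

see [14], [13, Lemma 2.2], and the survey [6]. It gives every matrix the relative error bar of a rank-one matrix. Error bars based on the sample variance or the bootstrap [12, section 4] do adapt to the matrix, but their coverage is approximate.

Persson, Cortinovis, and Kressner [13] obtain a rigorous guarantee by estimating $\nu$ from $\|AZ'\|_F$ with a separate sample $Z'$. For $A=B^TB$ this requires products with $B^T$. They note that their proof does not cover their practical algorithm, which reuses the samples. Chen, Halikias, Musco, and Persson [3] estimate $\nu$ from an off-diagonal block of $W$, and also leave the effect of reuse unanalyzed. We know of no earlier bound of the form (1.1).

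Below, $C$ and $c$ denote positive absolute constants whose values may change. We will use the inequality of Laurent and Massart [11, Lemma 1]: for $a_i\ge0$, independent standard normal $\xi_i$, and $x>0$,

$$\operatorname{Prob}\Big\{\Big|\sum_ia_i(\xi_i^2-1)\Big|>2|a|\sqrt x+2x\max_ia_i\Big\}\le2e^{-x}. \tag{2.4}$$

## 3. A posteriori bounds

### 3.1. A studentized Chernoff bound

Let $\kappa_k=1$ for even $k$ and $\kappa_k=3$ for odd $k$. The main step is to control the event that $s(W)$ is much smaller than $\nu$. For even $k$, the following lemma is an equality when $A$ has rank one.

**Lemma 3.1.** *For every symmetric $A$, $k\ge2$, and $\gamma\ge0$,*

$$\mathbb E\exp\big(-\tfrac k2\gamma\,s(W)\big)\le\kappa_k(1+\gamma\nu)^{-k/2}.$$

*Proof.* The characteristic function of $W$ is easy to compare in modulus with that of the rank-one case. To remove its phase, we work on a subspace of matrices with symmetric spectrum.

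Let $k'$ be the even member of $\{k,k+1\}$. Let $J$ be a skew-symmetric orthogonal matrix of order $k'$ with $Je_{k'}=e_{k'-1}$. Let $\mathcal S_0$ be the space of symmetric $S$ with $JSJ^T=-S$. The spectrum of each such $S$ is symmetric about zero. The orthogonal projection onto $\mathcal S_0$ is $\Pi_0M=(M-JMJ^T)/2$. Since $g^TJg=0$, we have $\|\Pi_0gg^T\|_F^2=|g|^4/2$.

For even $k$ put $\mathcal S=\mathcal S_0$. For odd $k$, pad vectors and matrices of order $k$ with zeros, and put $\mathcal S=\{S\in\mathcal S_0:S_{k'k'}=0\}$. This is the orthogonal complement in $\mathcal S_0$ of $e_{k'}e_{k'}^T-e_ke_k^T$. Let $\Pi$ be the projection onto $\mathcal S$, and define $q(M)=2\|\Pi M\|_F^2/k^2$. Then $q(I_k)=0$. For $g\in\mathbb R^k$, with $X=|g|^2/k$ and $u=g/|g|$,

$$q(gg^T)=X^2b(u),\qquad b(u)=\begin{cases}1,&k\text{ even},\\ 1-u_k^4,&k\text{ odd}.\end{cases}$$

Average $q(OMO^T)$ over a Haar orthogonal matrix $O$ of order $k$. The result is an orthogonally invariant quadratic form, hence a linear combination of $s(M)^2$ and $\overline M^2$. It vanishes at $I_k$, so it is a multiple of $s(M)^2$. Evaluating at $gg^T$ shows that the multiple is at most 1. The function $v\mapsto\exp(-\frac k2\gamma\sqrt v)$ is convex and decreasing, and $OWO^T$ has the same law as $W$. By Jensen's inequality,

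$$\mathbb E\exp\big(-\tfrac k2\gamma s(W)\big)\le\mathbb E\exp\big(-\tfrac k2\gamma\sqrt{q(W)}\big). \tag{3.1}$$

There is a random $S\in\mathcal S$, with a multivariate Cauchy law, such that

$$\exp\big(-\tfrac k2\gamma\sqrt{q(M)}\big)=\mathbb E_S\,e^{\mathrm i\operatorname{tr}(SM)}\quad\text{for all }M .$$

Let $\theta_1,\dots,\theta_k$ be the eigenvalues of the leading $k\times k$ block of $S$. For standard normal $g\in\mathbb R^k$, set

$$\phi(x)=\mathbb E_g\,e^{\mathrm ix\,g^TSg}=\prod_j(1-2\mathrm ix\theta_j)^{-1/2}.$$

The right side of (3.1) equals $\mathbb E_S\prod_i\phi(\lambda_i)$, and

$$\prod_i|\phi(\lambda_i)|=\prod_{i,j}(1+4\lambda_i^2\theta_j^2)^{-1/4}\le\prod_j(1+4\nu^2\theta_j^2)^{-1/4}=|\phi(\nu)|.$$

The argument of $\phi(\nu)$ is $\frac12\sum_j\arctan(2\nu\theta_j)$. For even $k$ it is zero. Then

$$\mathbb E_S|\phi(\nu)|=\mathbb E_S\,\phi(\nu)=\mathbb E\,e^{-k\gamma\nu X/2}=(1+\gamma\nu)^{-k/2},$$

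which proves the lemma in this case.

For odd $k$, the $\theta_j$ interlace the $k+1$ eigenvalues of $S$, for which the corresponding arctangents sum to zero. So $\sum_j\arctan(2\nu\theta_j)$ lies between the two sums obtained by deleting the largest or the smallest of those $k+1$ terms. Thus $|\arg\phi(\nu)|\le\pi/4$. Since $X$ and $u$ are independent,

$$\mathbb E_S|\phi(\nu)|\le\sqrt2\,\mathbb E_S\operatorname{Re}\phi(\nu)=\sqrt2\,\mathbb E\big(1+\gamma\nu\sqrt b\big)^{-k/2}\le\sqrt2\,\mathbb E\,b^{-k/4}\,(1+\gamma\nu)^{-k/2}.$$

It remains to check that $\sqrt2\,\mathbb E\,b^{-k/4}\le3$. For $k=3$, $u_3$ is uniform on $[-1,1]$, so $\mathbb E\,b^{-3/4}=\frac14\mathrm B(\frac14,\frac14)<1.86$, where $\mathrm B$ is the beta function. For $k\ge5$, use $b\ge1-u_k^2$ and Wendel's inequalities [15], $x/\sqrt{x+1/2}\le\Gamma(x+\frac12)/\Gamma(x)\le\sqrt x$. They give

$$\sqrt2\,\mathbb E\,b^{-k/4}\le\sqrt2\,\frac{\mathrm B(\frac12,\frac{k-2}4)}{\mathrm B(\frac12,\frac{k-1}2)}\le\frac{2\sqrt{k(k-1)}}{k-2}\le\frac{2\sqrt{20}}3<3.\qquad∎$$

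Define

$$h(t)=\ln(1+t)-\frac t{1+t},\qquad p_k(t)=e^{-kh(t)/2}=\left(\frac{e^{t/(1+t)}}{1+t}\right)^{k/2}.$$

**Theorem 3.2.** *For every symmetric $A$, $k\ge2$, and $t>0$,*

$$\operatorname{Prob}\{\operatorname{tr}A-\overline W>t\,s(W)\}\le\kappa_k\,p_k(t), \tag{3.2}$$

*and the same bound holds with $\overline W-\operatorname{tr}A$ in place of $\operatorname{tr}A-\overline W$. If $A$ is positive semidefinite of rank one, the probability in (3.2) is at least $p_k(t)/(2\sqrt k)$.*

*Proof.* Assume $A\ne0$. Take $a>0$ such that all $1+a\lambda_i$ are positive, and put $y_i=a\lambda_i/(1+a\lambda_i)$. We absorb the factor $\exp(-\frac k2a\overline W)=\prod_i\exp(-a\lambda_i|g_i|^2/2)$ into the Gaussian densities. Rescaling the $g_i$ then turns $aW$ into $\sum_iy_ig_ig_i^T$, and so

$$\mathbb E\exp\Big(\tfrac{ka}2\big(\mu-\overline W-ts(W)\big)\Big)=\prod_i\Big(\frac{e^{a\lambda_i}}{1+a\lambda_i}\Big)^{k/2}\ \mathbb E\exp\Big(-\tfrac{kt}2\,s\Big(\sum_iy_ig_ig_i^T\Big)\Big).$$

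The norm $|y|$ is continuous in $a$ and starts at zero. At the other end of the admissible range of $a$ it tends to infinity if $A$ has a negative eigenvalue, and to $\sqrt{\operatorname{rank}A}$ otherwise. We may therefore choose $a$ so that $|y|=t/(1+2t)$.

Now $a\lambda_i-\ln(1+a\lambda_i)=f(y_i)$, where

$$f(x)=\frac x{1-x}+\ln(1-x)=\sum_{j\ge2}\Big(1-\frac1j\Big)x^j .$$

The coefficients are positive and $\sum_iy_i^j\le|y|^j$ for $j\ge2$, so $\sum_if(y_i)\le f(|y|)$. Our choice of $a$ gives

$$e^{f(|y|)}=e^{t/(1+t)}\frac{1+t}{1+2t},\qquad 1+t|y|=\frac{(1+t)^2}{1+2t}.$$

Applying Lemma 3.1 to the eigenvalues $y_i$, we obtain

$$\mathbb E\exp\Big(\tfrac{ka}2\big(\mu-\overline W-ts(W)\big)\Big)\le\kappa_k\left(\frac{e^{f(|y|)}}{1+t|y|}\right)^{k/2}=\kappa_kp_k(t). \tag{3.3}$$

Markov's inequality yields (3.2). Replacing $A$ by $-A$ gives the other tail.

In rank one, the event in (3.2) is $\{X_1<x\}$ with $x=1/(1+t)$. Write $\alpha=k/2\ge1$. The probability is at least $e^{-\alpha x}(\alpha x)^\alpha/\Gamma(\alpha+1)$. Since $\Gamma(\alpha+1)\le e\sqrt\alpha\,(\alpha/e)^\alpha$, this is at least $(xe^{1-x})^\alpha/(e\sqrt\alpha)\ge p_k(t)/(2\sqrt k)$. ∎

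Taking $t=\tau^2-1$ gives a counterpart of (2.3).

**Corollary 3.3.** *For every $B$, $k\ge2$, and $\tau>1$, with $A=B^TB$,*

$$\operatorname{Prob}\big\{\|B\|_F^2\le\psi_k^2(B)+(\tau^2-1)s(W)\big\}\ge1-\kappa_k\big(\tau^{-2}e^{1-\tau^{-2}}\big)^{k/2}.$$

This upper estimate never exceeds the classical one, $\tau^2\psi_k^2(B)$, and it approaches $\|B\|_F^2$ as $\rho$ grows. For even $k$, the only price is that the chi-squared probability in (2.3) is replaced by its Chernoff bound.

The theorem transfers to the GKL estimator with a small increase in $t$ when $n\gg t^2$.

**Corollary 3.4.** *Let $2\le k\le n$, $0<2t^2<n$, and $t'=t\sqrt{(n+1)/(n-2t^2)}$ with $t>0$. For every symmetric $A$,*

$$\operatorname{Prob}\{|\overline H-\operatorname{tr}A|>t'\,s(H)\}\le2\kappa_kp_k(t).$$

*Proof.* Subtracting a multiple of $I$ from $A$ does not change the event, so assume $\mu=0$ and $A\ne0$. We may take for $Q$ the polar factor of $Z$. Then $W=S^{1/2}HS^{1/2}/n$, where $S=Z^TZ$ is independent of $H$. For fixed $H$, the Wishart moments are

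$$\mathbb E\operatorname{tr}(SHSH)=n(n+1)\operatorname{tr}H^2+n(\operatorname{tr}H)^2,\qquad \mathbb E(\operatorname{tr}SH)^2=2n\operatorname{tr}H^2+n^2(\operatorname{tr}H)^2 .$$

Therefore $\mathbb E[\overline W\mid H]=\overline H$ and

$$\mathbb E[s(W)^2\mid H]=\frac{n+1-2/k}{n}\,s(H)^2+\frac{1+2/k}{n}\,\overline H^2\le\frac{(n+1)s(H)^2+2\overline H^2}{n}=:V.$$

The integrand in (3.3) is convex in the pair $(\overline W,s(W)^2)$ and decreasing in the second entry. The conditional Jensen inequality and Markov's inequality give $\operatorname{Prob}\{-\overline H>t\sqrt V\}\le\kappa_kp_k(t)$. This event is the same as $\{-\overline H>t's(H)\}$. Apply the result to $-A$ as well. ∎

Let $t_k(\delta)$ solve $2\kappa_kp_k(t)=\delta$. By Theorem 3.2, the interval

$$\overline W\pm t_k(\delta)\,s(W) \tag{3.4}$$

contains $\operatorname{tr}A$ with probability at least $1-\delta$. From now on we write

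$$L=\ln(1/\delta),\qquad \ell=2L/k,\qquad T=e^\ell=\delta^{-2/k}.$$

Since $h(t)\sim t^2/2$ as $t\to0$, we have $t_k(\delta)\sim2\sqrt{L/k}$ when $\delta\to0$ and $\ell\to0$. By (2.2), the expected length of (3.4) is then at most

$$(4+o(1))\,\nu\sqrt{L/k}. \tag{3.5}$$

We can also use the same samples both to decide when to stop and to form the estimate.

**Corollary 3.5.** *Let $k_i=2\lceil e^{\sqrt i}\rceil$ and $\delta_i=\delta/(i(i+1))$ for $i\ge1$. Append columns to $Z$, and stop at the first sample size $k_i$ for which $t_{k_i}(\delta_i)s(W)\le\epsilon$. For every symmetric $A$, the final estimate satisfies $|\overline W-\operatorname{tr}A|\le\epsilon$ with probability at least $1-\delta$. If $\nu/\epsilon\to\infty$ and $\ln\ln(\nu/\epsilon)=o(L)$, then with probability tending to one the rule uses at most $(4+o(1))\nu^2\epsilon^{-2}L$ samples.*

*Proof.* For even $k$, letting $\gamma\downarrow0$ in Lemma 3.1 gives $\mathbb E\,s(W)\ge\nu$. With (2.2), this implies $\mathbb E(s(W)-\nu)^2\le2\nu^2/k$. Since $t_{k_i}(\delta_i)\to0$ as $i\to\infty$, the rule stops almost surely. The first claim follows from a union bound over $i$.

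For the second, fix $\zeta>0$ and take the first $i$ with $k_i\ge(4+\zeta)\nu^2\epsilon^{-2}L$. Then $k_i/k_{i-1}\to1$ and $\ln i=o(L)$. Hence $t_{k_i}(\delta_i)s(W)/\epsilon\to2/\sqrt{4+\zeta}<1$ in probability. ∎

This rule can serve as the second phase of the adaptive Hutch++ algorithm of [13]. It reuses every sample, as that algorithm does, and its failure probability is proved.

### 3.2. A combined bound

When $\ell$ is large and the spectrum is flat, (3.4) can be longer than (1.2) by a factor of order $\sqrt k$. We remove this factor by using $d(W)$ as well. Here $A=B^TB$, and we abbreviate $s=s(W)$, $d=d(W)$, and $\nu_j^2=\sum_{i\ge j}\lambda_i^2$.

**Lemma 3.6.** *Let $k\ge72$ and $\epsilon>0$, and let $j\le k/12$ be a positive even integer. Then*

$$\operatorname{Prob}\{d<\epsilon\lambda_1\max(1,X_1)\}\le(30\epsilon)^{k/2}, \tag{3.6}$$

$$\operatorname{Prob}\{d<\epsilon\lambda_2\}\le(6\epsilon)^{k-2}, \tag{3.7}$$

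$$\operatorname{Prob}\{s<\epsilon\nu_j\}\le(10\epsilon)^{jk/6}. \tag{3.8}$$

*Proof.* For (3.6), condition on $g_2,g_3,\dots$. If two values $g,g'$ of $g_1$ both give $d<r\lambda_1$, then

$$|g-g'|\,|g+g'|=k\,d(gg^T-g'g'^T)<2rk .$$

All such values therefore lie in two balls of radius $\sqrt{2rk}$, each of volume at most $(4\pi er)^{k/2}$. On the shell $i-1\le X_1<i$, the density of $g_1$ is at most $(2\pi)^{-k/2}e^{-k(i-1)/2}$. Taking $r=\epsilon i$ on that shell bounds the probability by

$$\sum_{i\ge1}2\big(2e\epsilon\,ie^{1-i}\big)^{k/2}\le2(2e\epsilon)^{k/2}\sum_{i\ge1}ie^{1-i}\le(30\epsilon)^{k/2}.$$

For (3.7), condition on $g_3,g_4,\dots$ and fix one pair $(g_1',g_2')$ for which the event occurs, if there is one. For any other such pair $(g_1,g_2)$, the matrix $D=\sum_{i\le2}\lambda_i(g_ig_i^T-g_i'g_i'^T)$ is singular and has $d(D)<2\epsilon\lambda_2$. Hence $\|D\|_2<2\epsilon k\lambda_2$. Compress $D$ to a fixed $(k-2)$-dimensional subspace orthogonal to $g_1'$ and $g_2'$. This shows that the projections of $g_1$ and $g_2$ onto that subspace both have squared length below $2\epsilon k$. The probability is at most

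$$\operatorname{Prob}\{\chi^2_{k-2}<2\epsilon k\}^2\le\Big(\frac{2e\epsilon k}{k-2}\Big)^{k-2}\le(6\epsilon)^{k-2}.$$

For (3.8), assume $10\epsilon<1$ and $\nu_j>0$. Put $p=\lfloor k/2\rfloor\ge k/3$ and $r=\lceil p/2\rceil\ge k/6$. Let $V=Z_1^TAZ_2$, where $Z_1$ and $Z_2$ are disjoint sets of $p$ columns of $Z$. Then $s^2\ge2\|V\|_F^2/k^2$. Conditioning on $Z_1$ shows that $\|V\|_F^2$ has the law of $\|AZ_1G\|_F^2$, with $G$ an independent $p\times p$ standard normal matrix. Thus, for $\theta>0$,

$$\mathbb E\,e^{-\theta\|V\|_F^2}=\mathbb E\prod_i\det(I+2\theta\lambda_i^2GG^T)^{-1/2}\le\mathbb E\det(I+\alpha GG^T)^{-j/2},\qquad\alpha=\frac{2\theta\nu_j^2}j .$$

For the inequality, group the indices by their residue modulo $j$. In each group, the $\lambda_i^2$ sum to at least $\nu_j^2/j$.

The last determinant is at least $\alpha^r$ times the Gram determinant of the first $r$ rows of $G$. That Gram determinant is a product of $r$ independent chi-squared variables, each with $N\ge p/2$ degrees of freedom. Since $j\le p/4$, we have $\mathbb E(\chi_N^2)^{-j/2}\le(N-j)^{-j/2}\le(p/4)^{-j/2}$. Hence $\mathbb E\,e^{-\theta\|V\|_F^2}\le(\alpha p/4)^{-jr/2}$. Markov's inequality with $z=\epsilon^2\nu_j^2k^2/2$ and $\theta=jr/(2z)$ gives

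$$\operatorname{Prob}\{\|V\|_F^2<z\}\le\Big(\frac{2e\epsilon^2k^2}{rp}\Big)^{jr/2}\le(10\epsilon)^{jr}\le(10\epsilon)^{jk/6}.\qquad∎$$

**Theorem 3.7.** *There is an absolute constant $C_0$ such that, for every $B$, $k\ge2$, and $\delta\le1/2$, the interval*

$$\psi_k^2(B)\pm C_0\big(s\sqrt\ell+d\,(T-1)\big) \tag{3.9}$$

*contains $\|B\|_F^2$ with probability at least $1-\delta$. Its expected length is at most $C\omega_{k,\delta}(B)$.*

*Proof.* Let $t=t_k(\delta)$, so that $h(t)\le\min(4\ell,\ \ell+\ln6)$. Since $h(t)\ge\ln(1+t)-1$ and $h(t)\ge t^2/(2(1+t)^2)$, we obtain

$$1+t\le6eT,\qquad t\le(1+t)\sqrt{8\ell}.$$

If $\ell\le1$, then $ts\le Cs\sqrt\ell$. If $\ell>1$ and $k<72$, then $ts\le Cd(T-1)$, because $s\le\sqrt k\,d$. In both cases (3.9) contains (3.4) when $C_0$ is large enough.

Now let $\ell>1$ and $k\ge72$. Let $j$ be the least even integer with $j\ge6\ell$, provided that it is at most $k/12$. Otherwise let $j=6$, and note that then $k<96\ell$. In either case $j\le8\ell$. By Lemma 3.6, each of the inequalities

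$$\lambda_1\max(1,X_1)\le CTd,\qquad\lambda_2\le CT^{2/3}d,\qquad\nu_j\le CT^{3/j}s$$

fails with probability at most $\delta/5$. By (2.4) with $x=2L$, the inequality

$$\Big|\sum_{i\ge2}\lambda_i(X_i-1)\Big|\le2\nu_2\sqrt\ell+2\lambda_2\ell$$

fails with probability at most $2\delta^2\le2\delta/5$. Suppose that all four hold. Using $\nu_2\le\nu_j+\sqrt j\,\lambda_2$,

$$|\overline W-\mu|\le C\big(Td+\ell\,T^{2/3}d+\sqrt\ell\,T^{3/j}s\big).$$

The second term is at most $CTd$. With the first choice of $j$, the third term is at most $Cs\sqrt\ell$. With the second choice, it is at most $\sqrt{\ell k}\,T^{1/2}d\le CTd$. Since $T\le2(T-1)$, this proves the coverage.

For the length, take a $\frac14$-net of the unit sphere in $\mathbb R^k$ with at most $9^k$ points. The norm $\|W-\mu I\|_2$ is at most twice the maximum of $|u^TWu-\mu|$ over the net. By (2.4) and a union bound, $\mathbb E\|W-\mu I\|_2\le C(\nu\sqrt k+\lambda_1k)$. Thus $\mathbb E\,d\le C(\lambda_1+\nu/\sqrt k)$. Finally, $\mathbb E\,s\le\sqrt2\,\nu$ by (2.2). ∎

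## 4. Lower bounds

Halikias, Hochstenbach, and Townsend [9] showed that, without the transpose, relative accuracy $\epsilon$ requires $\Omega(\epsilon^{-2})$ products in the worst case. We prove a lower bound for each spectrum and each confidence level. The strategy is the standard one of comparing the given instance with a hard alternative, as in the work of Cai, Low, and Xia [2] on confidence intervals for individual regression functions. The task is to find alternatives that account for every term of (1.2).

For a nonnegative vector $\lambda$, write $\operatorname{Prob}_\lambda$ for the law of $W$ in (2.1). An *event* below may depend on $W$ and on independent auxiliary randomness. In this notation (1.2) reads

$$\omega=\nu\sqrt\ell+(\lambda_1+\nu/\sqrt k)(T-1).$$

**Lemma 4.1.** *Let $k\ge2$ and $\delta\le1/100$. For every nonzero $\lambda\in\mathbb R_+^m$ there is $\lambda'\ge\lambda$, entrywise, such that*

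$$\Delta:=\sum_i(\lambda_i'-\lambda_i)\ge\max\big(c\,\omega,\ \tfrac14\nu\sqrt\ell\big)$$

*and, for every event $E$,*

$$\operatorname{Prob}_{\lambda'}(E)\le2\delta\quad\Longrightarrow\quad\operatorname{Prob}_\lambda(E)\le\tfrac14 . \tag{4.1}$$

*Proof.* *Perturbing all eigenvalues.* Let $\lambda_i'=\lambda_i(1+a\lambda_i)$ with $a=\sqrt\ell/(4\nu)$, so that $\Delta=\nu\sqrt\ell/4$. The matrix $W$ is a function of the vectors $\sqrt{\lambda_i}\,g_i$. The logarithm of their likelihood ratio, $\lambda$ against $\lambda'$, is

$$\frac k2\sum_i\Big(\ln(1+a\lambda_i)-\frac{a\lambda_i}{1+a\lambda_i}X_i\Big). \tag{4.2}$$

Under $\lambda$, its mean is $\frac k2\sum_ih(a\lambda_i)\le K:=ka^2\nu^2/4=L/32$, and its variance is at most $2K$. It therefore exceeds $K+4\sqrt K$ with probability at most $1/8$. For $L\ge\ln100$ we have $K+4\sqrt K\le L-\ln16$. Hence

$$\operatorname{Prob}_\lambda(E)\le\frac18+\frac{\operatorname{Prob}_{\lambda'}(E)}{16\delta}, \tag{4.3}$$

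which implies (4.1).

If $T$ is at most an absolute constant $T_0$, then $\omega\le C\nu\sqrt\ell$ and we are done. For $T>T_0$ we construct a second alternative satisfying (4.1). It replaces $\lambda_1$ by a value

$$\theta\ge\max\big(2\lambda_1,\ cT(\lambda_1+\nu/\sqrt k)\big)$$

and leaves the other entries unchanged. The alternative with the larger $\Delta$ then proves the lemma.

*The case $\nu\le100\sqrt k\,\lambda_1$.* Take $\theta=T\lambda_1/8$, with $T_0\ge16$. The likelihood ratio is everywhere at most $(\theta/\lambda_1)^{k/2}\le1/(8\delta)$, which gives (4.1).

*The case $\nu>100\sqrt k\,\lambda_1$.* Take $\theta=c_1T\nu/\sqrt k$, where $c_1$ is chosen below and $T_0\ge1/c_1$. We show that the fluctuations of the other terms of $W$ can hide this large eigenvalue.

Condition on the direction of $g_1$ and make it the first coordinate vector. Then

$$W=\lambda_1R\,e_1e_1^T+Y^TDY,$$

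where $R\sim\chi_k^2$, $D=\operatorname{diag}(\lambda_2,\dots,\lambda_m)$, and $Y$ is an independent standard normal matrix with columns $y_1,\dots,y_k$. Condition also on $y_2,\dots,y_k$ and on the projection of $y_1$ onto the span of $Dy_2,\dots,Dy_k$. The conditioning variables have the same law under $\lambda$ and $\lambda'$, and they fix all entries of $W$ except $W_{11}$.

Up to a common shift, $W_{11}$ equals $x=q+\lambda_1R$ under $\lambda$ and $x=q+\theta R$ under $\lambda'$. Here

$$q=\sum_i\big(\beta_i(\xi_i^2-1)+b_i\xi_i\big),$$

the $\xi_i$ are independent standard normal variables, and the $\beta_i\in[0,\lambda_1]$ are the eigenvalues of a compression of $D$ to a subspace of codimension at most $k-1$. Interlacing gives $\sum_i\beta_i^2\ge\nu^2-k\lambda_1^2\ge\nu^2/2$.

The conditional variance $v^2=2\sum_i\beta_i^2+\sum_ib_i^2$ of $q$ is thus at least $\nu^2$. Its mean is at most $\operatorname{Var}(y_1^TDy_1)\le2\nu^2$. By Markov's inequality, the events $v>10\nu$, $|q|>7v$, and $R>100k$ have total probability less than $1/8$. Under $\lambda$, therefore, with probability at least $7/8$,

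$$\nu\le v\le10\nu\quad\text{and}\quad|x|\le8\sqrt k\,v. \tag{4.4}$$

We compare the two conditional densities of $x$ on this set.

By concavity of the logarithm and Bernoulli's inequality,

$$|\mathbb E\,e^{\mathrm izq}|\le\prod_i(1+4\beta_i^2z^2)^{-1/4}\le(1+4\lambda_1^2z^2)^{-\nu^2/(8\lambda_1^2)}\le(1+\nu^2z^2/2)^{-1}.$$

Fourier inversion shows that the density of $q$, and hence that of $x$ under $\lambda$, is at most $1/\nu$.

For a lower bound under $\lambda'$, note that for $\gamma\ge0$,

$$\ln\mathbb E\,e^{-\gamma q}=\sum_i\Big(\gamma\beta_i-\tfrac12\ln(1+2\gamma\beta_i)+\frac{\gamma^2b_i^2}{2(1+2\gamma\beta_i)}\Big).$$

This is always at most $\gamma^2v^2/2$, and it is at least $\gamma^2v^2/4$ if $2\gamma\lambda_1\le1$. The value $\gamma=50\sqrt k/v$ satisfies that condition. So $\mathbb E\,e^{-\gamma q}\ge e^{625k}$ and $\mathbb E\,e^{-2\gamma q}\le e^{5000k}$. The Paley–Zygmund and Markov inequalities now give

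$$\operatorname{Prob}\{12\sqrt k\,v\le-q\le100\sqrt k\,v\}\ge\tfrac14e^{-3750k}-e^{-5000k}\ge e^{-Ck}.$$

For such $q$, and $x,v$ as in (4.4), the number $z=x-q$ lies between $4\sqrt k\,\nu$ and $1080\sqrt k\,\nu$. Thus $2k/(c_1T)\le z/(2\theta)\le540k$, and the density of $\theta R$ at $z$ is

$$\frac{(z/2\theta)^{k/2}e^{-z/(2\theta)}}{z\,\Gamma(k/2)}\ge\frac{e^{-Ck}}{\nu\,(c_1T)^{k/2}}.$$

Integrating over $q$, we find that on (4.4) the ratio of the two densities of $x$ is at most $e^{C_1k}c_1^{k/2}/\delta$. The absolute constant $C_1$ does not depend on $c_1$. The choice $c_1=e^{-2C_1}/16$ makes the ratio at most $1/(16\delta)$, and (4.3) follows. ∎

Consider a randomized algorithm that computes $k$ products $Bv_1,\dots,Bv_k$, where each $v_j$ may depend on the earlier results, and returns an interval. Call it *$\delta$-reliable* if, for every $B\in\mathbb R^{m\times n}$, the interval contains $\|B\|_F^2$ with probability at least $1-\delta$.

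An algorithm can test whether its input equals one particular matrix, so a lower bound must randomize the input. Rotations alone do not suffice in full rank, because two random products recognize a multiple of an orthogonal matrix almost surely. We therefore use the input

$$\widetilde B=UBG/\sqrt n,$$

where $U$ is Haar orthogonal and $G$ is an independent $n\times n$ standard normal matrix. We have

$$\mathbb E\|\widetilde B\|_2^2\le5\|B\|_2^2,\qquad \mathbb E\|\widetilde B^T\widetilde B\|_F^2=\frac{(n+1)\nu^2+\mu^2}{n}\le\Big(1+\frac{1+\operatorname{rank}B}{n}\Big)\nu^2. \tag{4.5}$$

So the interval (3.9) has expected length at most $C\omega_{k,\delta}(B)$ on this input too.

**Theorem 4.2.** *Let $k\ge2$, $\delta\le1/100$, and $n\ge50k$. For every $\delta$-reliable algorithm and every $B\in\mathbb R^{m\times n}$, the interval $\mathcal I$ returned on input $\widetilde B$ has the following properties.*

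*(a) With probability at least $2/3$, its length is at least $c\,\omega_{k,\delta}(B)$.*

*(b) If $\delta\to0$, $\ell\to0$, and $k/n\to0$, then with probability tending to one its length is at least $(4-o(1))\|B^TB\|_F\sqrt{L/k}$.*

*If $n$ is sufficiently large in terms of $m$, $k$, and $\delta$, both statements also hold for the input $UBV$ with $V$ independent and Haar orthogonal. This input has exactly the singular values of $B$.*

*Proof.* Assume $B\ne0$. For any $\lambda\in\mathbb R_+^m$, put $\Lambda=\operatorname{diag}(\lambda)$ and run the algorithm on $U\Lambda^{1/2}G'/\sqrt n$, where $G'$ is $m\times n$ standard normal. When $\lambda$ is the spectrum of $BB^T$, this matrix has the law of $\widetilde B$.

We may assume that the queries are orthonormal. Complete them to an orthonormal basis $v_1,\dots,v_n$. By rotation invariance and induction, the vectors $G'v_j$ are independent and standard normal, and are independent of $U$ and of the algorithm's random seed. Let $Y$ be the matrix of responses. Then $W=nY^TY$ has the law (2.1). Because of $U$, the conditional law of $Y$ given $W$ does not depend on $\lambda$. Thus $\mathcal I$ can be regarded as a fixed function of $W$ and auxiliary randomness.

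The squared norm of the input is $(\operatorname{tr}W+(n-k)F)/n$. Here $F$ is independent of $(W,\mathcal I)$, with mean $\mu$ and variance $2\nu^2/(n-k)$. Let $\widetilde\mu(\lambda)$ be a median of $F$, and put $\mathcal I'=(n\mathcal I-\operatorname{tr}W)/(n-k)$. Reliability says that $F\in\mathcal I'$ with probability at least $1-\delta$. Whenever $\mathcal I'$ misses the median, it misses $F$ with conditional probability at least $1/2$. Also, a median lies within one standard deviation of the mean. Hence, for every $\lambda$,

$$\operatorname{Prob}_\lambda\{\widetilde\mu(\lambda)\notin\mathcal I'\}\le2\delta,\qquad|\widetilde\mu(\lambda)-\mu|\le\frac\nu7\sqrt{2/k}. \tag{4.6}$$

For (a), take $\lambda'$ from Lemma 4.1. By (4.1) and (4.6), under $\lambda$ the interval $\mathcal I'$ contains both $\widetilde\mu(\lambda)$ and $\widetilde\mu(\lambda')$ with probability at least $3/4-2\delta$. We have $|\lambda'|\le\nu+\Delta$ and $\nu/\sqrt k\le\Delta\sqrt{8/L}$, so

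$$\widetilde\mu(\lambda')-\widetilde\mu(\lambda)\ge\Delta-\frac{2\nu+\Delta}{7}\sqrt{2/k}\ge\Delta\Big(\frac67-\frac8{7\sqrt L}\Big)\ge\frac\Delta4 .$$

The length of $\mathcal I$ is $1-k/n$ times that of $\mathcal I'$, which proves (a).

For (b), fix $\zeta\in(0,1)$ and choose $a>0$ with $ka^2\nu^2/4=(1-\zeta)L$. Then $a\nu\to0$. Use the two alternatives $\lambda_i^\pm=\lambda_i(1\pm a\lambda_i)$. For either sign, the quantity (4.2) has mean $(1-\zeta+o(1))L$ and variance $O(L)$. It is therefore at most $(1-\zeta/2)L$ with probability tending to one, and

$$\operatorname{Prob}_\lambda\{\widetilde\mu(\lambda^\pm)\notin\mathcal I'\}\le o(1)+2\delta^{\zeta/2}\to0 .$$

By (4.6), the distance between these two points is

$$2a\nu^2+O(\nu/\sqrt k)=\big(4\sqrt{1-\zeta}+o(1)\big)\nu\sqrt{L/k}.$$

Since $\zeta$ is arbitrary, (b) follows.

For the input $UBV$, the same induction shows that the responses have the law of $U\Lambda^{1/2}V'$, where $V'$ is an $m\times k$ block of a Haar orthogonal matrix. For fixed $m$ and $k$, the matrix $\sqrt n\,V'$ converges in total variation to a standard normal matrix as $n\to\infty$ [5]. Take $n\ge m$ so large that the distance is at most $\delta$. If the algorithm is given the Gaussian responses instead, (4.6) holds with $\mathcal I'=\mathcal I$ and $\widetilde\mu=\mu$. The arguments above apply, and returning to the true responses costs at most another $\delta$ in probability. ∎

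Part (a) and Theorem 3.7 together establish (1.2). By part (b), (3.5), and (4.5), the simple interval (3.4) is asymptotically optimal, including its constant, whenever $\operatorname{rank}B=o(n)$.

## 5. Numerical values

Table 5.1 compares two upper bounds for $\|B\|_F^2$, each valid for all matrices with probability at least 0.99. One is $\tau^2\psi_k^2(B)$, with the smallest $\tau$ allowed by (2.3). The other is $\psi_k^2(B)+t\,s(W)$ with $p_k(t)=0.01$. Divided by $\|B\|_F^2$, the first has mean $\tau^2$ and the second has mean at most $1+t\min\{1,\sqrt{(1+2/k)/\rho}\}$. The entries are evaluations of these formulas. Neither rule uses $\rho$.

**Table 5.1.** *Mean overestimation factor of the classical bound, and upper bounds on that of the new one, to three digits.*

| $k$ | 2 | 4 | 6 | 10 | 20 |
|---|---|---|---|---|---|
| Bound (2.3), any $\rho$ | 99.5 | 13.5 | 6.88 | 3.91 | 2.42 |
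| Theorem 3.2, $\rho=1$ | 271 | 26.2 | 11.6 | 5.74 | 3.13 |
| Theorem 3.2, $\rho=10^2$ | 39.2 | 4.08 | 2.22 | 1.52 | 1.22 |
| Theorem 3.2, $\rho=10^4$ | 4.82 | 1.31 | 1.12 | 1.05 | 1.02 |

In rank one the new bound loses a factor of less than 3. For $\rho=10^4$, six products certify an upper bound that is on average about 12% above $\|B\|_F^2$ at worst, while the classical bound is almost seven times too large.

## 6. Conclusion

The gain in accuracy for large stable rank found in [7] can be certified from the samples, starting with two products. Theorem 3.2 does this with an explicit formula, which applies to the trace of any symmetric matrix. Theorems 3.7 and 4.2 show that (1.2) is the order of what can be certified from $k$ products with $B$, and that adaptive queries improve it by at most a constant factor.

We have not optimized the constants in those two theorems, and (3.4) is the interval to use in practice. The lower bound does not apply when products with $B^T$ are also available. One question left open is whether rank-one matrices maximize the probability in (3.2) exactly. Theorem 3.2 shows that they do so within a factor $2\kappa_k\sqrt k$.
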